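# Replay: The Sample Complexity of Learning a Misinformation Prevention Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

*How much does one attacker–protector pair teach, and how many pairs does it take to learn more?* We answer this for misinformation prevention under an unknown triggering model with $n$ nodes and budget $k$. Suppose the demonstrated protectors save a fraction $\rho$ of the nodes and leave a fraction $\tau$ uninfected. Take one past pair, toss a fair coin, and use either its attacker or its protector as the new protector. This saves a fraction at least $\rho^2/(2\tau)$, which is half of the demonstrated effect whenever the misinformation would otherwise reach everyone. No learner has a better guarantee until it has seen order $n\log(2k)/k$ pairs. For continuous transmission times, this is also the order at which the full effect becomes learnable, so larger budgets need fewer pairs. When arrival times can tie, the sample complexity for regret $\epsilon$ is instead $\Theta(n/\epsilon^2)$.

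## 1 Introduction

Misinformation prevention (MP) responds to the seeds of a rumor, called the attacker, by choosing the seeds of a competing cascade, called the protector [2]. Tong [1] proposed learning this response from past attacker–protector pairs, with the diffusion model unknown and no outcomes observed. In the experiments of [1], an eightfold increase in the training set hardly changes the performance of the proposed method, StratLearner. This raises the question of what the pairs are worth.

Existing analyses do not settle it. Those of [1, 4, 5] depend on a density ratio between the true model and a guessed one, which can be exponential or infinite. General methods for learning from demonstrations [6, 7, 8] imply that $O(n\log n/\epsilon^2)$ pairs suffice for regret $\epsilon$. They give no guarantee for small samples.

**The First Pair.** We show that one pair gives a guarantee independent of the size of the network. Our strategy, Replay, uses neither the graph nor any optimization, and it picks its nodes before seeing the new attacker (Theorem 1). Its guarantee, including the constant, is the best possible for any learner with $o(n\log(2k)/k)$ pairs (Theorem 2).

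**The Remaining Pairs.** We then determine how many pairs are needed to match the demonstrations (Theorems 3–5). The parameter ranges are given in the theorems.

| Setting | Pairs needed for regret $\epsilon$ |
|---|---|
| All triggering models, $k\ge3$ | $\Theta(n/\epsilon^2)$ |
| Continuous transmission times, $k\ge3$ | $\Theta\big(n\log k/(k\epsilon^2)\big)$, up to a factor $\log^2(1/\epsilon)$ |
| Single-node attackers, $k=1$ | $(1+o(1))\,n/(2e\epsilon)$, for fixed $\epsilon\le 1/(2e)$ |

All proofs are in the supplementary material.

## 2 Problem Setting

### 2.1 Model

We use the triggering model [3] in the form given in [1]. The network is a directed graph $G=(V,E)$ with $|V|=n$. Each node draws a *triggering set* of in-neighbors, and each edge draws a positive transmission time. All these draws are independent. The edges from each triggering set to its node, weighted by their times, form a *realization* $g$.

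The misinformation spreads from $M\subseteq V$, and the positive cascade spreads from $P\subseteq V\setminus M$. A node joins the cascade that reaches it first in $g$, and the misinformation wins ties. We call a model *continuous* if no transmission-time distribution has an atom. The Weibull model used in [1] is an example.

Let $f(M,P)$ be the expected number of nodes that the misinformation does not activate, and let $f(M,P|\emptyset)=f(M,P)-f(M,\emptyset)$. With $\mathrm{dis}_g$ denoting distance in $g$, the proof of Theorem 1 in [1] gives

$$f(M,P|\emptyset)=\mathbb E_g\sum_{v\in V}\mathbf 1\big[\mathrm{dis}_g(P,v)<\mathrm{dis}_g(M,v)<\infty\big].\tag{1}$$

When the indicator equals one, we say that $P$ *saves* $v$. Nodes of $M$ are always discarded from a proposed protector, which does not change the right side of Eq. (1).

### 2.2 Learning Settings

An *instance* with budget $1\le k\le n$ consists of a graph, a model, and a distribution over pairs $(M,P)$ with $|P|\le k$. It is *standard* if always $|M|\le k$ and $P$ is an optimal protector of size at most $k$ against $M$. Our lower bounds use standard instances. Our upper bounds do not require $P$ to be optimal. Define

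$$\rho=\frac{\mathbb E f(M,P|\emptyset)}{n},\qquad \tau=\frac{\mathbb E f(M,P)}{n},\qquad\text{so that } 0\le\rho\le\tau\le1.$$

A *learner* receives $G$, $k$, $N$ independent pairs, and the attacker $M$ of a fresh pair. It returns a protector $S$, of size at most $k$ unless stated otherwise. Its *value* is $\mathbb E f(M,S|\emptyset)/n$, where the expectation includes the training pairs. Its *regret* is $\rho$ minus its value.

## 3 Replay

### 3.1 The Strategy and Its Guarantee

We allow a budget of $rk$ for an integer $r\ge1$. The original problem is the case $r=1$.

> **Algorithm 1 (Replay).** Take $r$ training pairs. From each pair, select the attacker or the protector by an independent fair coin. Return the union of the selected sets.

For $x\ge0$ and $\theta\in[0,1]$, define

$$\psi_x(\theta)=\int_0^\theta\big(1-(1-u)^x\big)\,du,\qquad \Gamma_r(\rho,\tau)=\tau\,\psi_r(\rho/\tau),\qquad\Gamma_r(0,0)=0.$$

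**Theorem 1.** *On every instance with $|M|\le k$, Replay uses at most $rk$ nodes and has value at least $\Gamma_r(\rho,\tau)$. In particular, with one pair and the original budget,*

$$\mathbb E f(M,S|\emptyset)\ \ge\ \frac{\big(\mathbb E f(M,P|\emptyset)\big)^2}{2\,\mathbb E f(M,P)}.$$

If the unopposed misinformation reaches every node, then $\tau=\rho$. Replay then retains a fraction $r/(r+1)$ of the demonstrated effect, however small that effect is.

The two sides of the coin cover different cases. Consider two pairs as seen from a node $v$ that both attackers reach. If the attackers arrive at different times, the faster one is a protector against the slower one. If they arrive together, a protector that beats one also beats the other.

**Remark 1.** The experiments in [1] use the varying budget $k=|M|$. In that case, replay $r$ pairs whose attackers have the same size as the new one. Since $\Gamma_r$ is convex, the guarantee drops by at most the probability that fewer than $r$ such pairs are available.

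### 3.2 Optimality

The next result shows that $\Gamma_r$ is the exact worst-case value of a small training set, at every point $(\rho,\tau)$.

**Theorem 2.** *Fix $0<\rho_0\le\tau_0\le1$, an integer $r\ge1$, and $\epsilon>0$. There is $\delta>0$ such that the following holds whenever*

$$k\le\delta n\qquad\text{and}\qquad N\le\delta\,\frac{n\log(2k)}{k}.$$

*Every learner with budget $rk$ has value at most $\Gamma_r(\rho_0,\tau_0)+\epsilon$ on some standard instance with $|\rho-\rho_0|\le\epsilon$ and $|\tau-\tau_0|\le\epsilon$. If $\tau_0=1$, the model can be taken continuous.*

## 4 Matching the Demonstrations

### 4.1 The Learner

A *ranking* is a map $d:V\to\{0,\dots,n-1,\infty\}$. It is *strict* if its finite values are distinct. Write $d(S)=\min_{u\in S}d(u)$. Let $C_d(M)=\{u:d(u)<d(M)\}$ if $d(M)<\infty$, and let $C_d(M)=\emptyset$ otherwise. Define

$$\mathrm{miss}_d(M,S)=\mathbf 1\big[C_d(M)\ne\emptyset\ \text{ and }\ S\cap C_d(M)=\emptyset\big].$$

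If $d$ orders the nodes by their distance to $v$ in $g$, then $\mathrm{miss}_d$ indicates that $v$ could have been saved and was not.

> **Algorithm 2 (Match).** Let $m=\lceil N/2\rceil$, and keep $m$ training pairs $(M_j,P_j)$. Let $M'_1,\dots,M'_m$ consist of $m-1$ other training attackers and the new attacker. Assign to each distinct attacker $M'$ in this list a distribution $Q(M')$ over protectors of size at most $k$, so as to minimize
> $$\max_d\ \frac1m\sum_{j=1}^m\Big(\mathbb E_{S\sim Q(M'_j)}\,\mathrm{miss}_d(M'_j,S)-\mathrm{miss}_d(M_j,P_j)\Big).\tag{2}$$
> Choose the minimizer by a rule that ignores the order of the list. Return a draw from the distribution assigned to the new attacker. If the model is known to be continuous, let $d$ range over strict rankings only.

**Theorem 3.** *There is an absolute constant $C$ such that, for $0<\epsilon<1$, Match has regret at most $\epsilon$*

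*(a) on every instance, if $N\ge Cn/\epsilon^2$;*

*(b) on every instance with a continuous model, if $N\ge C\,\dfrac{n}{k\epsilon^2}\log\dfrac{2k}{\epsilon}\,\log\dfrac2\epsilon$.*

The reason for the factor $1/k$ is that a small part of the budget can be spent on random nodes. These nodes save $v$ whenever many nodes are closer to $v$ than the attacker is. Only the beginning of each ranking then has to be learned.

Theorems 1–3 locate the transition in the learning curve.

**Corollary 1.** *Fix $0<\rho_0<1$, let $k=o(n)$, and put $D=n\log(2k)/k$. Consider standard instances with continuous models and $\rho\ge\rho_0$. The best value that can be guaranteed is $\rho_0^2/2+o(1)$ if $1\le N=o(D)$. It is at least $\rho_0-o(1)$ if $N/D\to\infty$.*

### 4.2 Lower Bounds and an Exact Curve

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $k\ge3$ and $\sqrt{k/n}\le\epsilon\le1/300$.*

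*(a) Regret at most $\epsilon$ on all standard instances requires $N\ge cn/\epsilon^2$.*

*(b) Regret at most $\epsilon$ on all standard instances with continuous models requires $N\ge cn\log k/(k\epsilon^2)$.*

At fixed small accuracy, simultaneous arrivals therefore increase the sample complexity by a factor of order $k/\log k$. For single seeds, we can determine the whole learning curve.

**Theorem 5.** *Let $|M|=k=1$ and $N=\lceil\alpha n\rceil$ for a fixed $\alpha>0$. As $n\to\infty$, the minimax regret, over all instances or over standard ones, tends to*

$$\frac{e^{-\alpha}}{2}\quad\text{if }\alpha\le1,\qquad\qquad\frac1{2e\alpha}\quad\text{if }\alpha\ge1.$$

## 5 Further Discussions and Related Work

**Learning from Input–Solution Pairs.** USCO-Solver [4] and Social-Inverse [5] extend StratLearner and prove PAC-Bayesian bounds. These depend on the learned weights, and the accompanying approximation guarantees depend on a density ratio. Our bounds involve neither.

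**Learning from Demonstrations.** Multiplicative weights matches a demonstrator with regret $O(\sqrt{\log|\mathcal R|/N})$ for a finite reward class $\mathcal R$ and its mixtures [6, 7, 8]. Applied to rankings, it gives the $O(n\log n/\epsilon^2)$ bound quoted above, which is the best we know how to obtain from earlier work. Chakraborty and Ma [9] study the benefit of several responses for general reward classes. Faster rates are known when the demonstrator is optimal for a member of a finite class [8] or for a low-dimensional objective [10]. Here it is optimal only for a mixture of exponentially many rankings. Eq. (2) combines the minimax criterion of Syed and Schapire [6] with the leave-one-out principle of Haussler, Littlestone and Warmuth [14].

**Lotteries in Social Choice.** Copying an opponent's mixed strategy is the symmetry argument behind maximal lotteries [11] and stable lotteries [12, 13]. Applied to $r$ past protectors, it already gives regret at most $1/(r+1)$ with budget $rk$. That bound is vacuous for small $\rho$. Theorem 1 mixes attackers with protectors to obtain a multiplicative guarantee, and Theorem 2 shows that the resulting curve is optimal.

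**Limitations.** We compare expected effects, whereas [1] evaluates a ratio for each attacker. Match solves a linear program of exponential size, so Theorem 3 concerns samples only. Theorems 3(b) and 4(b) differ by logarithmic factors in $1/\epsilon$. When ties are allowed, we do not determine where between $n\log(2k)/k$ and $n$ pairs Replay first becomes beatable.

## Broader Impact

Replay costs almost nothing and can serve as a baseline for learned prevention strategies. Our results are worst-case statements about a mathematical model. We report no experiments and do not claim that the theorems explain the flat curves observed in [1].

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Fix a realization $g$ and a node $v$, and write $d(S)=\mathrm{dis}_g(S,v)$. Let $t_1<\dots<t_J$ be the finite values taken by $d(M)$. Over a random pair, define

$$a_i=\Pr[d(M)=t_i,\ d(P)<t_i],\qquad \lambda_i=\Pr[d(M)=t_i,\ d(P)\ge t_i].$$

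Let $A_i$ and $\Lambda_i$ be their partial sums, with $A_0=\Lambda_0=0$. Put $A=A_J$ and $T=1-\Lambda_J$, so that $A\le T$.

The averages of $A$ and $T$ over $g$ and a uniform $v$ are $\rho$ and $\tau$. The function $\Gamma_r$ is convex, being the perspective of the convex function $\psi_r$. By Jensen's inequality, it suffices to show that Replay saves $v$ with probability at least $\Gamma_r(A,T)$. We may assume $T>0$.

A training pair $(M',P')$ satisfies $\Pr[d(M')<t_i]=A_{i-1}+\Lambda_{i-1}$ and $\Pr[d(P')<t_i]\ge A_i$. Each selected set therefore arrives before time $t_i$ with probability at least

$$x_i=\tfrac12(A_{i-1}+\Lambda_{i-1}+A_i).$$

With $h(x)=1-(1-x)^r$, Replay saves $v$ with probability at least $\sum_i(a_i+\lambda_i)h(x_i)$.

For each $i$,

$$A_i(A_i+\Lambda_i)-A_{i-1}(A_{i-1}+\Lambda_{i-1})=A_i(a_i+\lambda_i)+a_i(A_{i-1}+\Lambda_{i-1})\le2(a_i+\lambda_i)x_i.\tag{3}$$

Fix $s\in(0,1]$. The sequence $x_i$ is nondecreasing. Let $j$ be the last index with $x_j\le s$, or $j=0$ if there is none. Then $A_j\le2s$, and

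$$\begin{aligned}
\sum_i(a_i+\lambda_i)\min(x_i,s)
&\ge\tfrac12A_j(A_j+\Lambda_j)+s(A-A_j)+s(\Lambda_J-\Lambda_j)\\
&\ge\tfrac12A_j(A_j+\Lambda_J)+s(A-A_j)\\
&\ge\frac{A_j^2}{2T}+s(A-A_j)\\
&\ge\int_0^A\min(y/T,s)\,dy .
\end{aligned}\tag{4}$$

The first line sums Eq. (3) over $i\le j$. The second uses $s\ge A_j/2$. The third uses $(A_j+\Lambda_J)T-A_j=\Lambda_J(T-A_j)\ge0$. For the fourth, split the integral at $A_j$.

On $[0,1]$ we have $h(x)=\int\min(x,s)\,d\nu(s)$ for a nonnegative measure $\nu$. It is the unit mass at $1$ if $r=1$, and it has density $r(r-1)(1-s)^{r-2}$ on $(0,1)$ if $r\ge2$. Integrating Eq. (4) against $\nu$ gives

$$\sum_i(a_i+\lambda_i)h(x_i)\ge\int_0^Ah(y/T)\,dy=\Gamma_r(A,T).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Put $\theta=\rho_0/\tau_0$. We take an integer $R\ge3$ large, and then $\delta$ small in terms of $R$ and the fixed parameters.

Let $\ell\ge0$ be the largest integer with $R^\ell\le\max(1,k/R)$. Put $c=\lfloor k/R^\ell\rfloor$ and $k'=cR^\ell$. Then $(1-1/R)k\le k'\le k$. Since $k<R^{\ell+2}$, we also have $\ell+1\ge\log(2k)/(3\log R)$.

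**Graph.** There are $k'$ *groups*, indexed by $\mathbb Z_R^\ell\times[c]$, and $R$ *types*, indexed by $\mathbb Z_R$. The nodes are as follows.

- There are $B=\lfloor n/(R^2k)\rfloor$ *blocks*. Each consists of nodes $(y_0,y,i)\in\mathbb Z_R\times\mathbb Z_R^\ell\times[c]$.
- There is one *guard* for each group and type.
- Each group has $w$ *sinks*, where $w$ is the largest multiple of $R!$ with $k'w\le\tau_0(1-2/R)n$.
- There are $\lfloor(1-\tau_0)(1-2/R)n\rfloor$ further sinks, called *exposed*.

For small $\delta$, blocks and guards use at most $2n/R$ nodes. Moreover $\theta w\ge1$, $k'w/n=\tau_0-O(1/R)$, and $kw\le\tau_0n$. Every block node and guard has an edge to every sink. The remaining nodes are isolated.

**Model.** Each block has an independent, uniform, hidden shift $(x_0,x)\in\mathbb Z_R^{1+\ell}$. Its node $(y_0,y,i)$ is assigned group $(y+x,i)$ and type $y_0+x_0$. Thus each block contains exactly one node of each group and type.

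Within a group, give each sink a bijection $\pi:\mathbb Z_R\to[R]$, using all bijections equally often. The sink switches on each type independently with probability $\theta$. Its triggering set consists of the guards and block nodes of its group whose types are on. The time from a guard of type $t$ is uniform on $(2\pi(t),2\pi(t)+1)$. The time from a block node of type $t$ is uniform on $(2\pi(t)+1,2\pi(t)+2)$.

The triggering set of an exposed sink consists of all block nodes, and all its incoming times equal $1$. If $\tau_0=1$, there are no exposed sinks and the model is continuous.

**Pairs.** Draw a uniform *context*, consisting of a block and an index $\beta\in\{0,\dots,\ell\}$. The attacker consists of the nodes of that block with $y_0=0$ if $\beta=0$, and with $y_0=y_\beta$ otherwise. It has exactly one node in each group, so $|M|=k'$.

Define the *secrets* of the block by $\zeta_0=x_0$ and $\zeta_\beta=x_0-x_\beta$ for $\beta\ge1$. The attacker's node in group $(j,i)$ has type $\zeta_0$ if $\beta=0$, and type $j_\beta+\zeta_\beta$ otherwise. The secrets of all contexts are independent and uniform.

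Only sinks can be saved. An exposed sink is saved only by selecting it, and any other node can save sinks of at most one group. In each group the attacker reaches $\theta w\ge1$ sinks in expectation, and the guard of the attacker's type saves all of them. Hence these $k'$ guards form an optimal protector, once any spare budget is spent on exposed sinks in a fixed order.

We use this protector as the demonstration. It depends only on the context and its secret. It gives $\rho=\rho_0+O(1/R+\delta)$ and $\tau=\tau_0+O(1/R+\delta)$.

**Value of a learner.** There are $B(\ell+1)\ge n\log(2k)/(6R^2k\log R)$ contexts. For small $\delta$, the test context occurs in training with probability at most $1/R$.

Suppose it does not occur. Condition on the sampled contexts, the learner's randomness, and every secret except that of the test context. The output $S$ is now fixed, and the attacker's type in each group is uniform.

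Call a guard or block node in $S\setminus M$ *matching* if it has the attacker's type in its group. No node of the test block is matching, because that block's only such nodes lie in $M$. Every other guard or block node has a fixed group and type, so it is matching with probability $1/R$. Groups containing a matching node therefore contribute at most $w\cdot rk/R\le rn/R$ in expectation.

Now fix the secret. Consider a group with no matching node, in which $S\setminus M$ has $b$ guards and block nodes. An unselected sink is saved only if the attacker's type is on and one of at most $b$ other types is on and earlier in $\pi$. Generate a uniform $\pi$ by giving the types independent uniform positions in $[0,1]$. The probability of this event is then at most

$$\theta\int_0^1\big(1-(1-\theta u)^b\big)\,du=\psi_b(\theta).$$

The map $b\mapsto\psi_b(\theta)$ is nondecreasing and concave, and it vanishes at $0$. The values of $b$ sum to at most $rk$. These groups therefore contribute at most

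$$k'w\,\psi_{rk/k'}(\theta)\le kw\,\psi_r(\theta)\le n\,\Gamma_r(\rho_0,\tau_0).$$

Selected sinks add at most $rk$. Averaged over the hidden shifts, the value is thus at most $\Gamma_r(\rho_0,\tau_0)+(r+1)/R+r\delta$. Some choice of shifts attains this bound, and the choices of $R$ and $\delta$ complete the proof. $\blacksquare$

### A.3 Proof of Theorem 3

We use two standard facts [15, Sec. 8.3]. For a class of events with VC dimension at most $D$, the expected maximum deviation between probabilities and frequencies on $m$ independent samples is $O(\sqrt{D/m})$. The class also has at most $\sum_{j\le D}\binom{2m}{j}\le(e(1+2m/D))^D$ traces on any $2m$ points.

**Reduction.** Let $\Delta$ be the minimum of Eq. (2), and fix a ranking $d$ in its range. The attackers $M'_j$ are exchangeable, and $Q$ ignores their order. The expected $\mathrm{miss}_d$ on the new attacker therefore equals the expected average over the list. It follows that

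$$\mathbb E\,\mathrm{miss}_d(M,S)-\mathbb E\,\mathrm{miss}_d(M,P)\le\mathbb E\Delta.$$

By Eq. (1), the regret is the average of the left side over the rankings induced by $(g,v)$. In a continuous model these rankings are almost surely strict, since distinct paths almost surely have distinct lengths. In both cases the regret is at most $\mathbb E\Delta$.

Write $Z_j=(M_j,P_j)$ and $Z'_j=(M'_j,P'_j)$, where $P'_j$ is the protector originally paired with $M'_j$, whether observed or not. These $2m$ pairs are independent and identically distributed. To bound $\Delta$, we may choose a distribution for each $j$ that depends on $P'_j$. Averaging these distributions over indices with the same attacker gives a feasible $Q$ with the same objective.

**Part (a).** Choose $P'_j$ itself. The function $\mathrm{miss}_d$ is a decision list in the $2n$ bits $\mathbf 1[u\in M]$ and $\mathbf 1[u\in P]$. It visits the finite levels of $d$ in increasing order and does the following at each level.

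1. If a node of the level lies in $M$, it stops. The output is $0$ at the first nonempty level and $1$ at later levels.
2. Otherwise, if a node of the level lies in $P$, it stops with output $0$.

The default output is $0$. Give the $i$-th tested bit weight $2^{-i}$ if its output is $1$, and weight $-2^{-i}$ otherwise. This represents the list as a homogeneous open halfspace in $\mathbb R^{2n}$. The VC dimension is therefore at most $2n$, and $\mathbb E\Delta=O(\sqrt{n/m})$.

**Part (b).** We need an offset symmetrization bound of the kind used in [16].

**Lemma 1.** *If a class $\mathcal A$ of events has at most $\Pi$ traces on any $2m$ points, then for every $u>0$,*

$$\mathbb E\max_{A\in\mathcal A}\sum_{j=1}^m\big(e^{-u}\mathbf 1_A(Z'_j)-\mathbf 1_A(Z_j)\big)\le\frac{2\log\Pi}{e^u-1}.$$

*Proof.* Swap each $Z_j$ with $Z'_j$ independently with probability $1/2$. This preserves the distribution, so we may condition on the points and average over the swaps. Put $\gamma=e^{-u}$ and $\kappa=(e^u-1)/2$. For a fixed trace the summands are independent. Each is either always nonpositive or uniform on $\{\gamma,-1\}$. Since $\kappa\gamma=(1-\gamma)/2<1$,

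$$e^{\kappa\gamma}+e^{-\kappa}\le\frac1{1-\kappa\gamma}+\frac1{1+\kappa}=\frac2{1+\gamma}+\frac{2\gamma}{1+\gamma}=2.$$

Each of the at most $\Pi$ sums $X$ therefore satisfies $\mathbb Ee^{\kappa X}\le1$. Jensen's inequality bounds their expected maximum by $(\log\Pi)/\kappa$. $\square$

Put $s_{-1}=0$ and $s_i=2^in/k$ for $i\ge0$. For a strict ranking $d$, split the miss event into the disjoint events

$$A_{d,i}=\{(M,P):\ \mathrm{miss}_d(M,P)=1,\ \ s_{i-1}<|C_d(M)|\le s_i\},\qquad i\ge0.$$

List the finitely ranked nodes in order as $v_1,v_2,\dots$. If $v_j$ is the first one in $M$, then $|C_d(M)|=j-1$. Hence $A_{d,i}$ is a decision list on at most $t_i=\min(n,\lfloor s_i\rfloor+1)$ nodes. At $v_j$ it outputs $\mathbf 1[j-1>s_{i-1}]$ if $v_j\in M$, outputs $0$ if $v_j\in P$, and otherwise continues. Its default output is $0$.

We have $n/k\le t_i\le2s_i$. There are $\binom n{t_i}\le(ek)^{t_i}$ sets of $t_i$ nodes, and the lists on one such set have VC dimension at most $2t_i$. The number $\Pi_i$ of traces of $\{A_{d,i}\}_d$ therefore satisfies

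$$\log\Pi_i\le2s_iH,\qquad H=3+\log k+2\log(1+mk/n).\tag{5}$$

Let $\eta=\epsilon/4$. Place the nodes of $P'_j$ in $k$ slots, some possibly empty. Overwrite each slot independently, with probability $\eta$, by a uniform node of $V$. Let $S$ be the result.

If $P'_j$ meets $C_d(M'_j)$, then $S$ misses that set with probability at most $\eta$. In every case, $S$ misses it with probability at most $\exp(-\eta k|C_d(M'_j)|/n)$. Put $u_i=\eta2^{i-1}$. Using $1\le e^{-u_0}+\eta$ for $i=0$, we obtain

$$\mathbb E_S\,\mathrm{miss}_d(M'_j,S)\le\eta+\sum_{i\ge0}e^{-u_i}\mathbf 1_{A_{d,i}}(Z'_j).$$

Also $\mathrm{miss}_d(Z_j)=\sum_i\mathbf 1_{A_{d,i}}(Z_j)$. Apply Lemma 1 for each $i$, and use Eq. (5) and $s_i=2u_in/(\eta k)$. This gives

$$\mathbb E\Delta\le\eta+\frac{8nH}{\eta km}\sum_{i\ge0}\frac{u_i}{e^{u_i}-1}=\frac\epsilon4+O\Big(\frac{nH\log(2/\epsilon)}{\epsilon km}\Big).$$

The last term decreases in $mk/n$. It is at most $\epsilon/2$ once $mk/n$ is a large enough multiple of $\epsilon^{-2}\log(2k/\epsilon)\log(2/\epsilon)$. $\blacksquare$

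### A.4 Proof of Theorem 4

Take $\ell=1$ for part (a) and $\ell=\lfloor\log_2(k-1)\rfloor$ for part (b). Let $q$ be the largest odd integer at most $(300\epsilon)^{-2}$, so that $q\ge(300\epsilon)^{-2}/3$. Put

$$B=\lfloor n/(8q2^\ell)\rfloor,\qquad w=\lfloor n/(12k)\rfloor.$$

Our assumptions make both at least $1$, so each is at least half of the quantity being rounded.

**Graph and attackers.** There are $B$ *batches*, each with $q$ row blocks and $q$ column blocks. Every block is a copy of $\{\pm1\}^\ell$. There is also a node $z$. For each $j\in[k]$, there are two guards $p_j^+,p_j^-$ and three sets of sinks $W_j^+,W_j^-,W_j^0$, of sizes $w,w,4w$. This uses at most $n$ nodes, and the rest are isolated. Every block node, every guard and $z$ have edges to all sinks.

A context $(t,\beta,a,b)$ consists of a batch, a coordinate, a row and a column. It is drawn uniformly. Its attacker consists of $z$ and the nodes with coordinate $\beta$ equal to $+1$ in row block $a$ and column block $b$ of batch $t$. Thus $|M|=2^\ell+1\le k$. Each context has an independent, uniform, hidden sign $\sigma_{t\beta ab}$.

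**Model.** A sink in $W_j^0$ has triggering set $\{z,p_j^+,p_j^-\}$. A sink in $W_j^s$, for $s=\pm1$, proceeds as follows. Independently for each $(t,\beta)$, it draws uniform signs $X_1,\dots,X_q$ and sets

$$Y_b=-s\cdot\mathrm{sign}\Big(\sum_a\sigma_{t\beta ab}X_a\Big).$$

This is the majority device of the "unbalancing lights" argument [17]. The triggering set contains $p_j^s$ and one node from each block. In batch $t$, coordinate $\beta$ of that node is $X_a$ for row block $a$ and $Y_b$ for column block $b$. Each block node is thus included with probability $2^{-\ell}$.

Times from guards are uniform on $(1,2)$. All other times equal $3$ in part (a), and they are uniform on $(2,3)$ in part (b).

**Optimal protectors.** Fix a context with sign $\sigma$, and let

$$\gamma=\binom{q-1}{(q-1)/2}2^{-(q-1)}\ge\frac1{\sqrt{2q}}.$$

The signs $X_a,Y_b$ are unbiased, and $\mathbb E X_aY_b=-s\sigma\gamma$. The attacker reaches a sink in $W_j^s$ unless $X_a=Y_b=-1$, so it does so with probability $(3+s\sigma\gamma)/4$. In expectation, the guard $p_j^s$ therefore saves $4w+(3+s\sigma\gamma)w/4$ nodes. The two guards of index $j$ together save $11w/2$.

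Every other node saves at most $4w$ in expectation. A sink saves at most itself. In part (a), a block node saves nothing, because it can only tie with the attacker. In part (b), it saves at most $2kw2^{-\ell}\le4w$, since $2^{\ell+1}\ge k$.

By Eq. (1), $f(M,\cdot|\emptyset)$ is subadditive. Charging $4w$ to each selected node gives, for $|S|\le k$,

$$f(M,S|\emptyset)\le4wk+w\sum_{j=1}^k\xi_j,\qquad
\xi_j=\begin{cases}(3+\gamma)/4&\text{if }S\text{ contains only }p_j^{\sigma}\text{ of the two guards},\\(3-\gamma)/4&\text{if it contains only }p_j^{-\sigma},\\0&\text{if it contains neither},\\-5/2&\text{if it contains both}.\end{cases}$$

Equality holds for $P=\{p_j^\sigma:j\in[k]\}$, so $P$ is optimal. It reveals only the sign of its own context. Every index $j$ at which $S$ chooses its guards differently costs at least $\gamma w/2$.

**Regret.** Suppose $N\le B\ell q^2/2$. The test context is then new with probability at least $1/2$. In that case its sign is independent of the learner's input, and each index $j$ is wrong with probability at least $1/2$. The average regret is at least

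$$\frac{k\gamma w}{8n}\ge\frac1{192\sqrt{2q}}>\epsilon.$$

Regret at most $\epsilon$ therefore requires $N>B\ell q^2/2=\Omega(n\ell2^{-\ell}/\epsilon^2)$. The two choices of $\ell$ give the two claims. $\blacksquare$

### A.5 Proof of Theorem 5

**Upper bound.** If the new attacker occurs in training, return the protector of a uniform training pair with that attacker. Otherwise, return the protector of a uniform training pair whose attacker occurs exactly once. If there is none, return $\emptyset$.

Condition on all $N+1$ pairs up to order, so that the test pair is uniform among them. Call a pair *lone* if its attacker occurs exactly once among the $N+1$. If the test pair is not lone, it is exchangeable with the replayed pair and has the same attacker. This case contributes zero regret.

Suppose the test pair is lone and another lone pair exists. The test pair $(M,P)$ and the replayed pair $(M',P')$ are again exchangeable. Fix $(g,v)$ and write $I(M,P)$ for the indicator in Eq. (1). If both protectors save $v$ against their own attackers, the faster protector saves $v$ against both. Hence

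$$I(M,P')+I(M',P)\ge I(M,P)+I(M',P')-1,$$

and the average regret in this case is at most $1/2$. The remaining case, in which the test pair is the only lone pair, has probability at most $1/(N+1)$.

The probability that the test pair is lone is the expected missing mass, whose extremal behavior is known [18]. We include the short bound. Let $\phi(x)=xe^{-x}$ on $[0,1]$ and $\phi(x)=1/e$ for $x>1$. This function is concave and dominates $xe^{-x}$. If node $a$ attacks with probability $q_a$, then

$$\sum_aq_a(1-q_a)^N\le\frac1N\sum_a\phi(Nq_a)\le\frac nN\phi(N/n).$$

The regret is therefore at most $\phi(\alpha)/(2\alpha)+o(1)$, which is the stated value.

**Lower bound.** Take the complete directed graph and hide a uniform directed Hamiltonian cycle in it. Each node's triggering set is its predecessor on the cycle. The optimal protector is the attacker's successor, which saves $n-1$ nodes.

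Reserve $\lceil\sqrt n\rceil$ nodes that never attack. Give all but one of the other nodes attack probability $1/\max(n,N)$, and give the last node the remainder. The test attacker is then new with probability at least $\phi(\alpha)/\alpha-o(1)$.

The training pairs reveal the successors of the observed attackers. These edges partition $V$ into directed paths. Given the data, the cyclic order of these paths is uniform.

Let $L$ be the number of nodes in the longest path. Each reserved node ends a path, so $L>j$ requires $j$ consecutive unreserved nodes on the cycle. Hence $\Pr[L>j]\le n(1-n^{-1/2})^j$, and $\mathbb EL=O(\sqrt n\log n)$.

A new attacker is the last node of its path. A protector on that path saves at most $L$ nodes. A protector on another path saves each of the remaining paths with probability $1/2$, so it saves at most $n/2+L$ nodes in expectation. Regret on previously seen attackers is nonnegative. The average regret is thus at least $\phi(\alpha)/(2\alpha)-o(1)$. $\blacksquare$
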